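# One sinusoid per input is sufficiently rich for bilinear systems with diagonalizable input matrices

Claude

*Autonomous unpublished manuscript*

*Abstract* This paper studies which inputs excite a bilinear system. If each input matrix is diagonalizable, as it is for lossless modulation, one sinusoid per input is shown to be enough in every dimension. The frequencies must be high and rationally independent. The conclusion survives the addition of any signal with enough bounded derivatives, and the excitation level is at least a negative power of the frequency. Conversely, for a non-diagonalizable input matrix, no fixed number of sinusoids works uniformly over bounded systems obtained by appending states. For a scalar input that is a finite sum of sinusoids, an explicit frequency threshold is given. The results are applied to a class of dissipative plants that satisfy algebraic damping and identifiability conditions. There they give persistency of excitation in closed loop, convergence of an adaptive observer, and global tracking of the trajectory that carries the sinusoids.

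## I. Introduction

Averaged models of power converters are bilinear, and the control input exchanges energy between storage elements without creating it. Cisneros et al. [2] used this structure for tracking. Zare, Aliyari Shoorehdeli, Tavan and Sabahi [1] extended the design to unmeasured states and unknown parameters. Their results rest on hypotheses about trajectories. The observer error must decay exponentially along the input, and the regressor must be persistently exciting (PE) in closed loop. Such hypotheses are hard to check in advance, because the feedback may itself produce an input for which the plant is unobservable.

For linear plants, Boyd and Sastry [3] reduced PE to a count of spectral lines, whose required number grows with the number of parameters. The known results for bilinear systems are of a different kind. Universal inputs exist and are generic [4], and random inputs identify linearly parameterized analytic models whenever some input does [9]. Steps and single pulses do not identify generic bilinear systems [5]. Generic perturbations of a feedback avoid singular inputs if the output matrix forms an observable pair with both the drift and the input matrix [6]. Control templates avoid them by sampling the feedback and modulating it with a waveform whose complexity grows with the dimension [7]. High-frequency injection provides a virtual output, the derivative of the output along the input vector field [8].

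This paper gives a richness theorem for bilinear systems. When the input matrices are diagonalizable, one fast sinusoid per input, with rationally independent frequencies, reveals everything that any experiment can reveal. No genericity is assumed, and the system may be unobservable for every constant input. A slowly varying signal added to the sinusoids cannot destroy the excitation, so the theorem can be used inside a feedback loop. Informally, the input acts through exponentials of its integral, which have infinitely many harmonics. The task is to prove that these harmonics cannot all cancel at the output.

Two tools are borrowed. The passage from an invariant subspace to an exterior power is standard for linear differential equations [10], and the comparison of leading coefficients resembles an argument of Mitschi and Singer [11]. The valued field that separates the time scales is Robinson's field of asymptotic numbers [12].

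Section II states the problem. Section III proves the main result and its converse, and Section IV gives the explicit threshold. Sections V and VI treat the adaptive observer and the output feedback controller. Section VII applies the results to a converter.

## II. Problem formulation

Consider the system

$$\dot x=\mathcal A(u)x,\qquad y=Cx,\qquad \mathcal A(u):=A+\sum_{l=1}^m u_lJ_l, \tag{1}$$

with $x\in\mathbb R^n$ and real constant matrices. Sources and regressors will be brought to this form by appending states. The imaginary unit is written $\mathrm i$.

*Definition 1* The matrix $\mathcal O$ stacks all products $CX_1\cdots X_j$ with $0\le j\le n-1$ and factors in $\{A,J_1,\dots,J_m\}$. The system is *observable* if $\ker\mathcal O=0$. An input is *universal* on an interval if every solution with $y\equiv0$ there satisfies $\mathcal Ox=0$.

*Fact 1* [13] The space $\ker\mathcal O$ is the largest subspace of $\ker C$ that is invariant under $A$ and all $J_l$. It consists of the initial states whose output vanishes for every input.

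*Definition 2* The set $\mathcal V(k,M)$ consists of the $C^k$ signals $v:\mathbb R_+\to\mathbb R^m$ with $|v^{(j)}(t)|\le M$ for all $t$ and all $0\le j\le k$.

*Assumption 1* Each input matrix is diagonalizable over $\mathbb C$, that is, $J_l=S_l\Lambda_lS_l^{-1}$ with $\Lambda_l$ diagonal.

The $J_l$ need not commute, and $A$ is arbitrary. Assumption 1 holds whenever each $PJ_l$ is skew-symmetric for some $P=P^\top>0$, as is assumed in [1] and [2].

Fix positive numbers $\alpha_1,\dots,\alpha_m$ that are linearly independent over $\mathbb Q$. The objective is to prove that the inputs

$$u=v+d,\qquad d_l(t)=a_l\cos(\alpha_l\omega t+\varphi_l), \tag{2}$$

are universal, with an excitation level independent of $v\in\mathcal V(k,M)$. The following algebraic reduction will be used twice.

*Fact 2* Let $\mathbb L$ be a field with a derivation. Suppose that it contains the $u_l$, and contains the entries of $A,J_l,C$ as constants. For a row $c$, put $\nabla c:=c'+c\mathcal A(u)$. Let $W$ be the $\mathbb L$-span of the rows of $\nabla^jC$, $j\ge0$. Then $\nabla W\subset W$. Since $(cx)'=(\nabla c)x$, the space $W$ annihilates every solution with zero output.

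If $W=0$, then $C=0$ and $\mathcal O=0$. Otherwise, take a basis $c_1,\dots,c_r$ of $W$, and let $p$ be any nonzero multiple of $c_1\wedge\dots\wedge c_r$, written as a row of minors. The additive compound $\hat H$ of a matrix $H$ is defined by

$$(c_1\wedge\dots\wedge c_r)\hat H=\sum_j c_1\wedge\dots\wedge c_jH\wedge\dots\wedge c_r$$

for arbitrary rows $c_j$. Its entries are signed sums of entries of $H$. Its eigenvalues are the sums of $r$ eigenvalues of $H$, and it is diagonal if $H$ is. The inclusion $\nabla W\subset W$ gives

$$p'+p\,\hat{\mathcal A}(u)=gp\quad\text{for some }g\in\mathbb L. \tag{3}$$

*If $p$ is an eigenvector of every $\hat J_l$, then every solution with zero output satisfies $\mathcal Ox=0$.* Indeed, wedging the eigenvector equation with $c_j$ gives $(c_jJ_l)\wedge p=0$, so $WJ_l\subset W$. For a constant row $c\in W$, it follows that $cA=\nabla c-\sum_l u_lcJ_l\in W$. Hence $W$ contains all rows of $\mathcal O$.

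## III. Sufficient richness of one sinusoid

The following proposition is the main result.

*Proposition 1* Fix the dimensions of (1), the ratios $\alpha_l$, and an integer $q\ge1$. There is an integer $k$ with the following property for every $M\ge1$. Let (1) satisfy Assumption 1, and let $A,C,J_l,S_l,S_l^{-1}$ have norms at most $M$. Apply the input (2) with arbitrary phases and

$$v\in\mathcal V(k,M),\qquad \omega\ge kM^5,\qquad \omega^{-q}\le|a_l|\le M. \tag{4}$$

Then, for every solution and every $t\ge0$,

$$|\mathcal Ox(t)|\ge\omega^{-q}|x(t)|\quad\Longrightarrow\quad\int_t^{t+1/\omega}|y|^2\,d\tau\ge\omega^{-k}|x(t)|^2. \tag{5}$$

In particular, if (1) is observable and $\omega$ is large, the conclusion of (5) holds for all states.

*Proof 1* We first show that there is an integer $k_0$ such that the hypotheses with $k=k_0$, together with the premise of (5), imply

$$\max_{j\le k_0}|y^{(j)}(t)|\ge\omega^{-k_0}|x(t)|. \tag{6}$$

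Suppose not. For each integer $\kappa\ge2$, choose a counterexample with $k_0=\kappa$, normalized so that $t=0$ and $|x(0)|=1$. All the data are now sequences indexed by $\kappa$, and $\omega_\kappa\to\infty$.

*Step 1: a limit system with zero output.* Fix a nonprincipal ultrafilter $\mathcal U$ on the indices. For a complex sequence $c=(c_\kappa)$, put

$$|c|_*:=\lim_{\mathcal U}|c_\kappa|^{1/\log_2\omega_\kappa}\in[0,\infty].$$

On the sequences with $|c|_*<\infty$, this function is multiplicative and satisfies $|c+c'|_*\le\max(|c|_*,|c'|_*)$. The quotient of these sequences by those with $|c|_*=0$ is therefore a field $\mathbb K\supset\mathbb C$ with a non-archimedean absolute value. Nonzero complex constants have absolute value 1, and (4) gives

$$|\omega|_*=2,\qquad |M|_*\le2^{1/5},\qquad a_l\ne0\ \text{ in }\mathbb K.$$

For each fixed $j$, the derivatives $v^{(j)}(0)$ and $x^{(j)}(0)$ exist for large $\kappa$ and are bounded by a fixed power of $\omega_\kappa$. They define formal Taylor series, again written $v$ and $x$, with entries in $\mathbb K[[\tau]]$. Put $Z_l:=e^{\mathrm i\varphi_l}\exp(\mathrm i\alpha_l\omega\tau)$. Then

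$$x'=\mathcal A(u)x,\qquad u_l=v_l+\tfrac12a_l(Z_l+Z_l^{-1}),\qquad Cx=0,\qquad \mathcal Ox\ne0. \tag{7}$$

The third relation holds because $|y^{(j)}(0)|<\omega_\kappa^{-\kappa}$ for $\kappa\ge j$. The fourth holds because $|\mathcal Ox(0)|\ge\omega_\kappa^{-q}$.

*Step 2: slow and fast series.* On the ring of series $f=\sum f_j\tau^j$ with $\sup_j|f_j|_*<\infty$, define

$$|f|_*:=\max_j|f_j|_*(2/3)^j .$$

By Gauss's lemma this is a multiplicative absolute value. It extends to the field of fractions $\mathbb F\subset\mathbb K((\tau))$. Termwise differentiation and the quotient rule give

$$|f'|_*\le\tfrac32|f|_*\qquad(f\in\mathbb F). \tag{8}$$

Moreover, $v_l\in\mathbb F$ and $|v_l|_*\le|M|_*$.

The series $Z_1,\dots,Z_m$ are algebraically independent over $\mathbb F$. Otherwise, take a relation $\sum_{\nu\in\mathbb Z^m}f_\nu Z^\nu=0$ with the fewest nonzero terms, normalized so that $f_0=1$. Its derivative has fewer terms, so $f_\nu'=-\mathrm i(\alpha\cdot\nu)\omega f_\nu$ for every $\nu$. Some $f_\nu$ with $\nu\ne0$ is nonzero. It satisfies $|f_\nu'|_*=2|f_\nu|_*$, contrary to (8).

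Hence $|\sum f_\nu Z^\nu|_*:=\max_\nu|f_\nu|_*$ is well defined. Again by Gauss's lemma, it extends to an absolute value on $\mathbb L:=\mathbb F(Z_1,\dots,Z_m)$. Let $\mathbb L_l$ be the subfield generated over $\mathbb F$ by the $Z_{l'}$ with $l'\ne l$. It is closed under differentiation. We claim that

$$|R'/R+\mathrm iN\alpha_l\omega|_*\ge2\qquad\text{for all }R\in\mathbb L_l\setminus\{0\}\text{ and all integers }N\ge1. \tag{9}$$

Write $R=f/h$, where $f$ and $h$ are polynomials over $\mathbb F$ that do not involve $Z_l$. Among the exponents at which a coefficient of $f$ has maximal absolute value, let $\mu$ be the lexicographically largest. Define $\nu$ in the same way for $h$. The coefficient of $Z^{\mu+\nu}$ in $f'h-fh'+\mathrm iN\alpha_l\omega fh$ contains the term

$$\mathrm i\omega\big(\alpha\cdot(\mu-\nu)+N\alpha_l\big)f_\mu h_\nu .$$

The bracket is a nonzero real constant, because $\mu_l=\nu_l=0$. This term therefore has absolute value $2|f|_*|h|_*$. Every other term is strictly smaller, by (8) or by the choice of $\mu$ and $\nu$. Dividing by $fh$ proves (9).

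*Step 3: the observed subspace does not oscillate.* Apply Fact 2 to (7) over $\mathbb L$. Fix $l$, write $Z=Z_l$ and $b=a_l/2\neq0$, and change coordinates by $S_l$. Then

$$\mathcal A(u)=H+b(Z+Z^{-1})\Lambda_l,$$

where the entries of $H$ lie in $\mathbb L_l$. The entries of $H$ and of $\hat H$ have absolute value at most $|M|_*^4\le2^{4/5}$.

Choose the vector $p$ of Fact 2 so that its entries are polynomials in $\mathbb L_l[Z]$ with no common factor:

$$p=p_0+p_1Z+\dots+p_NZ^N,\qquad p_0\ne0,\quad p_N\ne0.$$

By (3), the entries of $Zgp$ are polynomials of degree at most $N+2$. Bézout's identity shows that $Zg$ is a polynomial, and its degree is at most 2. Thus $g=g_+Z+g_0+g_-Z^{-1}$ with coefficients in $\mathbb L_l$. The coefficients of $Z^{N+1}$ and $Z^{-1}$ in (3) give

$$p_N(b\hat\Lambda_l-g_+)=0,\qquad p_0(b\hat\Lambda_l-g_-)=0. \tag{10}$$

Suppose that $N\ge1$. The coefficients of $Z^N$ and $Z^0$ give

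$$p_N'+(\mathrm iN\alpha_l\omega-g_0)p_N+p_N\hat H+p_{N-1}(b\hat\Lambda_l-g_+)=0, \tag{11}$$

$$p_0'-g_0p_0+p_0\hat H+p_1(b\hat\Lambda_l-g_-)=0. \tag{12}$$

Let $f$ be an entry of $p_N$ of largest absolute value. Since $\hat\Lambda_l$ is diagonal and $f\ne0$, equation (10) shows that the corresponding column of $b\hat\Lambda_l-g_+$ is zero. This is the only point where diagonalizability is needed. The corresponding entry of (11) thus has no contribution from $p_{N-1}$. The same argument applies to a largest entry $h$ of $p_0$ in (12). We obtain

$$|f'/f+\mathrm iN\alpha_l\omega-g_0|_*\le2^{4/5},\qquad |h'/h-g_0|_*\le2^{4/5}.$$

Subtracting the two expressions contradicts (9) with $R=f/h$. Hence $N=0$, and (10) shows that $p$ is an eigenvector of $\hat J_l$. This property does not depend on the coordinates or on the scaling of $p$, and it holds for every $l$. Fact 2 gives $\mathcal Ox=0$, contrary to (7). This proves (6).

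*Step 4: from derivatives to the integral.* Assume (4) with $k\ge\max(k_0,2)$. Then $\|\mathcal A(u)\|\le3m\omega$, so $|x|\le e^{3m}|x(t)|$ on $[t,t+1/\omega]$. Differentiating (1) gives $|y^{(k_0+1)}|\le\omega^{k_1}|x(t)|$ on that interval, where $k_1$ depends only on $k_0$, the dimensions and $\alpha$.

All norms are equivalent on polynomials of degree at most $k_0$. Taylor's formula and (6) therefore give, for $0<\delta\le1/\omega$,

$$\|y\|_{\mathcal L_2[t,t+\delta]}\ge\delta^{k_0+1/2}\big(c\,\omega^{-k_0}-\delta\,\omega^{k_1}\big)|x(t)|,$$

where $c\in(0,1]$ depends only on $k_0$. Take $\delta=\frac c2\omega^{-k_0-k_1}$. Since $\omega\ge2$, the constants can be absorbed into a power of $\omega$, and (5) follows for a large enough $k$. ∎

*Remark 1* The proof gives no value for $k$, and the guaranteed excitation level may be very small. The frequency threshold depends on the dimension, although the number of sinusoids does not.

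Proposition 1 is uniform over bounded data, which is what unknown parameters require. The next result shows that a single Jordan block destroys this uniformity, even if more sinusoids are used.

*Proposition 2* Let $J$ be a real square matrix that is not diagonalizable, and let $\ell\ge1$. There are a real diagonalizable matrix $J_0$, a drift $A$ and a constant $M$ with the following property. For every input

$$u=\sum_{j=1}^{\ell}a_j\cos(\omega_jt+\varphi_j),\qquad |a_j|\le1\le\omega_j,$$

there is a matrix $C$ with $\|C\|\le M$ such that (1), with input matrix $\mathrm{diag}(J,J_0)$, has a nonzero solution with $y\equiv0$ and $|\mathcal Ox(0)|\ge|x(0)|/M$.

*Proof 2* Choose rows $c_0\neq0$ and $c_1$ with $c_0J=\lambda c_0$ and $c_1J=\lambda c_1+c_0$, taken real if $\lambda$ is real. Let $\dot\xi=uJ\xi$, $h_0:=c_0\xi$ and $h_1:=c_1\xi$. Append states and an output by

$$\dot h_j=\lambda uh_j+h_{j-1}\quad(2\le j\le2\ell+1),\qquad y=\sum_{j=0}^{\ell}\beta_jh_{2\ell+1-2j},$$

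where $\sum_j\beta_jz^{2j}=\prod_j(1+z^2/\omega_j^2)$. If $\lambda$ is not real, each complex quantity stands for its real and imaginary parts. The $\beta_j$ are bounded by $2^\ell$, and $\beta_0=1$.

Put $U_0:=1$, and for $j\ge1$ let $U_j$ be the $j$-fold primitive of $u$ that is again a sum of sinusoids. The values $h_0(0)$ and $h_1(0)$ can be assigned freely. Hence there is a solution with $h_j=U_j\exp(\lambda\int_0^tu)$ for all $j$, and its initial state is bounded independently of $u$. Its output vanishes, because $\prod_j(1+\omega_j^{-2}d^2/dt^2)$ annihilates $U_{2\ell+1}$.

On the other hand, $CA^{2\ell}x=h_1$, and one further multiplication by the input matrix gives $\lambda h_1+h_0$. Both occur in $\mathcal Ox$. Since $h_0(0)=1$, the norm $|\mathcal Ox(0)|$ has a positive lower bound independent of $u$. ∎

*Remark 2* A square wave cannot replace the sinusoid, although it has infinitely many spectral lines. Let $\dot x=((1-u)e_1+ue_2)\times x$ in $\mathbb R^3$, where $u\in\{0,1\}$ is periodic with one pulse per period. The period map is a rotation, so there is a periodic solution on the unit sphere. Along it, $x_1$ equals a constant $c_1$ while $u=0$, and $x_2$ equals a constant $c_2$ while $u=1$. Thus $y=(x_1-c_1)(x_2-c_2)$ vanishes identically. It does not vanish for all inputs, since the whole sphere is reachable.

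This output is linear in $(x,c)\otimes(x,c)$, which obeys a fixed system (1) with skew-symmetric matrices. For that system, pulse-width modulation with a constant duty ratio is not universal at any switching frequency.

*Remark 3* The inputs cannot in general share one frequency. The system $\dot x=(u_1e_1+u_2e_2)\times x$, $\dot c=0$, $y=x_3-c$ is lossless and observable. For $u=a(\cos\omega t,\sin\omega t)$, the solution $x=(u_1,u_2,-\omega)$, $c=-\omega$ has zero output.

## IV. Explicit frequency threshold

Let $m=1$, write $J=J_1$, and consider

$$u=\bar u+\sum_{j=1}^{\ell}a_j\cos(\omega_jt+\varphi_j),\qquad a_j\ne0,\quad 0<\omega_1<\dots<\omega_\ell . \tag{13}$$

Let $\Pi_\lambda$ be the spectral projectors of $J$. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $\sum_\lambda\Pi_\lambda(A+\bar uJ)\Pi_\lambda$, and define

$$\rho:=\sum_{j=1}^n|\mathrm{Im}\,\mu_j| . \tag{14}$$

*Proposition 3* Let the single-input system (1) satisfy Assumption 1. If $\omega_\ell>\rho$, then the input (13) is universal on every interval of positive length, whatever its amplitudes, phases and lower frequencies.

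*Proof 3* Absorb $\bar uJ$ into $A$, so that $u$ has zero mean, and take coordinates in which $J$ is diagonal. The $\omega_j$ generate a free abelian group of finite rank. The complex trigonometric polynomials with frequencies in this group therefore form a ring $\mathbb T$ of Laurent polynomials, which has unique factorization.

Solutions are entire functions of time, so an output that vanishes on an interval vanishes everywhere. Apply Fact 2 over the field of fractions of $\mathbb T$. Choose $p$ with entries $p_e\in\mathbb T$ having no common factor. Then $g\in\mathbb T$. If $\lambda_e$ denotes the diagonal entries of $\hat J$, equation (3) reads

$$(\lambda_eu-g)\,p_e=-p_e'-(p\hat A)_e. \tag{15}$$

Let $\nu_+$ and $\nu_-$ be the highest and lowest frequencies in $p$, with coefficient rows $p^+$ and $p^-$. All frequencies on the right of (15) lie in $[\nu_-,\nu_+]$.

Highest frequencies add under multiplication. Hence, if $p^+_e\ne0$, the factor $\lambda_eu-g$ has no positive frequency. This can hold for only one value $\lambda_+$ of $\lambda_e$. Let $g_0$ be the mean of $g$. The terms of frequency $\nu_+$ in (15) give

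$$(p^+\hat A)_e=(g_0-\mathrm i\nu_+)\,p^+_e\qquad\text{whenever }\lambda_e=\lambda_+ .$$

Thus $g_0-\mathrm i\nu_+$ is an eigenvalue of the block-diagonal part of $\hat A$, with blocks taken along the eigenspaces of $\hat J$. An entry of $A$ contributes to these blocks only if it links equal eigenvalues of $J$, and then it contributes to nothing else. This block-diagonal part is therefore the compound of $\sum_\lambda\Pi_\lambda A\Pi_\lambda$.

It follows that $g_0-\mathrm i\nu_+$ is the sum of the $\mu_j$ over some set of indices. The same holds for $g_0-\mathrm i\nu_-$. Subtracting and taking imaginary parts gives

$$\nu_+-\nu_-\le\rho<\omega_\ell .$$

If $\lambda_e\ne\lambda_+$, the factor $\lambda_eu-g$ has highest frequency $\omega_\ell$. A nonzero $p_e$ would then put a frequency of at least $\nu_-+\omega_\ell>\nu_+$ on the left of (15), which is impossible. Hence $p\hat J=\lambda_+p$, and Fact 2 completes the proof. ∎

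*Corollary 4* Consider two single-input systems satisfying Assumption 1, with any dimensions and any initial states. Let $\rho_1$ and $\rho_2$ be their thresholds (14). Suppose that their outputs agree on an interval for one input (13) with $\omega_\ell>\rho_1+\rho_2$. Then their outputs agree for every input.

*Proof 4* Apply Proposition 3 and Fact 1 to the direct sum of the two systems, with the difference of the outputs as output. Its threshold is $\rho_1+\rho_2$. ∎

*Remark 4* The threshold cannot be lowered by more than a factor of two. The system

$$\dot x_1=-\omega x_2+x_3,\quad\dot x_2=\omega x_1,\quad\dot x_3=-x_1+ux_4,\quad\dot x_4=-ux_3,\quad y=x_3$$

is lossless and observable, and $\rho=2\omega$ when $\bar u=0$. For $u=a\cos\omega t$, the solution $(a\cos\omega t,\,a\sin\omega t,\,0,\,1)$ has zero output.

## V. Observer design

We now turn to the plants of [1], in the form

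$$\dot x=\mathcal A(u)x-\mathcal D(\theta)y+\Big[\mathcal E(\theta)+\sum_lu_lJ_lB_l(\theta)\Big]s,\qquad y=Cx. \tag{16}$$

The matrices $A,J_l,C$ are known. The matrices $\mathcal D,\mathcal E,B_l$ are known affine functions of an unknown vector $\theta$ in a compact box $\Theta$. The measured source satisfies $\dot s=A_ss$ and lies in an invariant compact semialgebraic set $\mathcal S$, which covers constants and finite sums of sinusoids.

This class is narrower than that of [1]. The output matrix is constant, the source has a linear model, and the additive term in $u_l$ lies in the range of $J_l$. The last condition excludes linear plants, for which one sinusoid is not enough in general [3].

Write the last two terms of the state equation as $b(y,u,s)+\Omega(y,u,s)\theta$.

*Assumption 2* There is a known $P=P^\top>0$ such that $P\mathcal A(u)$ is skew-symmetric for all $u$, and $Q(\theta):=P\mathcal D(\theta)C+C^\top\mathcal D^\top(\theta)P\ge0$ on $\Theta$.

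*Assumption 3* For each $\theta\in\Theta$, the system $\dot x=[\mathcal A(u)-\mathcal D(\theta)C]x$ with output $Q(\theta)x$ is observable in the sense of Definition 1.

*Assumption 4* Let $\theta\in\Theta$ and $s(0)\in\mathcal S$, and let $\theta'\ne\theta$ be any real parameter vector. There are no initial states from which the plants with parameters $\theta$ and $\theta'$ give the same output for every input.

Assumption 3 says that no motion is undamped for all inputs, and Assumption 4 is identifiability. By Fact 1, both are algebraic conditions on the model. Neither involves the signals that occur in operation.

We use the adaptive observer of [1], which combines a filtered transformation [14] with regressor extension and mixing [15]. With $\Gamma:=P^{-1}C^\top$ and any gain $\lambda>0$, it reads

$$\begin{aligned}
\dot{\hat z}&=[\mathcal A(u)-\Gamma C]\hat z+\Gamma y+b, & \dot\Upsilon&=[\mathcal A(u)-\Gamma C]\Upsilon+\Omega,\\
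\dot{\mathcal Y}&=-\mathcal Y+\Upsilon^\top C^\top(y-C\hat z), & \dot\Phi&=-\Phi+\Upsilon^\top C^\top C\Upsilon,\\
\dot{\hat\theta}&=\lambda\,\mathrm{adj}(\Phi^\top\Phi)\Phi^\top(\mathcal Y-\Phi\hat\theta), & \hat x&=\hat z+\Upsilon\hat\theta .
\end{aligned}\tag{17}$$

*Proposition 5* Let (16) satisfy Assumptions 2–4. There is an integer $k$ with the following property. For any $M$ and any nonzero amplitudes $a_l$, there is $\omega_\star$ such that each $\omega\ge\omega_\star$ admits constants $c,\gamma>0$ for which (a)–(c) hold. They hold for all $\theta\in\Theta$, all initial conditions, and all inputs (2) with $v\in\mathcal V(k,M)$.

(a) The transition matrices of $\mathcal A(u)-\mathcal D(\theta)C$ and $\mathcal A(u)-\Gamma C$ are bounded by $ce^{-\gamma(t-t_0)}$ for $t\ge t_0$.

(b) The regressor is PE: $\int_t^{t+1}\Upsilon^\top C^\top C\Upsilon\,d\tau\ge\gamma I$ for all sufficiently large $t$.

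(c) All signals are bounded, and $\hat x-x$ and $\hat\theta-\theta$ converge to zero exponentially.

*Proof 5* Enlarge $M$ so that it also bounds the amplitudes and all matrices to which Proposition 1 is applied. Below, $c$ denotes positive constants independent of $\omega$, $\theta$, $v$ and the initial conditions.

(a) Since $Q\ge0$, we have $\ker C\subset\ker Q$. A subspace of $\ker C$ that is invariant under $A-\Gamma C$ and the $J_l$ is also invariant under $A-\mathcal DC$. It is therefore zero by Assumption 3. So both homogeneous systems in (a) are observable, with outputs $Qx$ and $Cx$ respectively. By compactness, the smallest singular values of their matrices $\mathcal O$ are bounded below on $\Theta$.

Along these two systems, the derivative of $x^\top Px$ is $-x^\top Qx\le-|Qx|^2/c$ and $-2|Cx|^2$, respectively. Apply Proposition 1 to both with $q=1$, and let $k_1$ be the larger of the two integers obtained. For large $\omega$, the energy $x^\top Px$ is multiplied by at most $1-\omega^{-k_1}/c$ in each unit of time. This proves (a). Variation of constants in (16) and (17) then gives

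$$|x(t)|\le c\,\omega^{k_1},\qquad\|\Upsilon(t)\|\le c\,\omega^{2k_1}\qquad\text{for all large }t. \tag{18}$$

(b) Let $\eta$ be a unit vector and put $w:=\Upsilon\eta$. Let $\mathcal D_\eta,\mathcal E_\eta,B_{l\eta}$ be the linear parts of $\mathcal D,\mathcal E,B_l$ evaluated at $\eta$. Then

$$\dot w=[\mathcal A(u)-\Gamma C]w-\mathcal D_\eta Cx+\Big[\mathcal E_\eta+\sum_lu_lJ_lB_{l\eta}\Big]s .$$

Thus $X:=(w,x,s)$ obeys a system of the form (1) with output $Cw$. In the coordinates $(w+B_{l\eta}s,\ x+B_ls,\ s)$, its $l$-th input matrix is $\mathrm{diag}(J_l,J_l,0)$. Assumption 1 therefore holds, with bounds uniform in $\theta$ and $\eta$.

Let $\mathcal O_{\theta,\eta}$ be the matrix of Definition 1 for this system. Suppose that $\mathcal O_{\theta,\eta}X=0$ with $s\in\mathcal S$. Then $Cw\equiv0$ for every input, so $x+w$ is a trajectory of the plant with parameter $\theta+\eta$ and has the same output as $x$. This contradicts Assumption 4. Hence

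$$\psi(R):=\min\big\{|\mathcal O_{\theta,\eta}X|:\ \theta\in\Theta,\ |\eta|=1,\ s\in\mathcal S,\ |w|\le R,\ |x|\le R\big\}$$

is positive.

The function $\psi$ is semialgebraic. A semialgebraic function of one variable is bounded by a power at infinity [16, Section 2.6]. Applied to $1/\psi$, this gives $\psi(R)\ge R^{-q_0}$ for large $R$. Take $R=\omega^{2k_1+1}$ and use (18). There is then an integer $q_1$, independent of $M$ and the amplitudes, such that for large $\omega$ and large $t$,

$$|\mathcal O_{\theta,\eta}X(t)|\ge\omega^{-q_1},\qquad|X(t)|\le\omega^{q_1}.$$

Proposition 1 with $q=2q_1$ provides an integer $k\ge k_1$ such that

$$\int_t^{t+1}|C\Upsilon\eta|^2\,d\tau\ge\omega^{-k}|X(t)|^2\ge\omega^{-k-2q_1}/c .$$

Neither this bound nor the time from which it holds depends on $\eta$. This proves (b).

(c) The error $\bar z:=x-\Upsilon\theta-\hat z$ satisfies $\dot{\bar z}=[\mathcal A(u)-\Gamma C]\bar z$, so it decays exponentially. So does $\epsilon:=\mathcal Y-\Phi\theta$, because $\dot\epsilon=-\epsilon+\Upsilon^\top C^\top C\bar z$. The matrix $\Phi$ is bounded, and (b) shows that $\det\Phi$ is eventually bounded away from zero. The claim follows from

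$$\tfrac{d}{dt}(\hat\theta-\theta)=-\lambda(\det\Phi)^2(\hat\theta-\theta)+\lambda\,\mathrm{adj}(\Phi^\top\Phi)\Phi^\top\epsilon$$

and $\hat x-x=\Upsilon(\hat\theta-\theta)-\bar z$. ∎

*Remark 5* For this class of plants and inputs, parts (a) and (b) prove the properties that are assumed in Assumption 3 and Corollary 5 of [1]. The signal $v$ may be produced by feedback. Any continuous signal, passed through a saturation and $k$ first-order lags started within the saturation limits, belongs to $\mathcal V(k,M)$ for an $M$ independent of $\omega$.

## VI. Output feedback controller design

Let $v_d(t,\theta)$ be a desired input whose partial derivatives of orders $0$ to $k$ are continuous and bounded on $\mathbb R_+\times\Theta$. Let $\mathrm{sat}_\Theta$ be the projection onto $\Theta$. Complete (17) with

$$\vartheta_0=\mathrm{sat}_\Theta(\hat\theta),\qquad\dot\vartheta_j=\vartheta_{j-1}-\vartheta_j\quad(1\le j\le k),\qquad u=v_d(t,\vartheta_k)+d(t), \tag{19}$$

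where $\vartheta_j(0)\in\Theta$, and $d$ is given by (2) with fixed nonzero amplitudes.

*Corollary 6* Let (16) satisfy Assumptions 2–4, and let $\omega$ be large enough. For every $\theta\in\Theta$ and all initial conditions of (16) and (17), the closed-loop signals are bounded and $\hat\theta\to\theta$ exponentially. Moreover, $x-x_d\to0$ exponentially for every trajectory $x_d$ of (16) with input $u_d=v_d(t,\theta)+d(t)$.

If, in addition, $\mathcal A(v_d)-\mathcal DC$ is uniformly exponentially stable, then every trajectory $x^\circ$ with input $v_d(t,\theta)$ satisfies $\limsup_{t\to\infty}|x-x^\circ|=O(1/\omega)$.

*Proof 6* The $\vartheta_j$ remain in $\Theta$, so $u$ is bounded. Given $u$, equations (16) and (17) form a cascade of linear equations, and solutions exist for all time. By (19), the signal $v_d(t,\vartheta_k)$ belongs to $\mathcal V(k,M)$ for an $M$ independent of $\omega$ and the initial conditions. Proposition 5 applies, so $u-u_d\to0$ exponentially. It also shows that $x_d$ is bounded. The first claim follows from part (a) and

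$$\tfrac d{dt}(x-x_d)=[\mathcal A(u)-\mathcal DC](x-x_d)+\sum_l(u_l-u_{d,l})J_l(x_d+B_ls).$$

For the second claim, let $\delta_l=O(1/\omega)$ be the zero-mean primitive of $d_l$. The variable $e:=x_d-x^\circ-\sum_l\delta_lJ_l(x_d+B_ls)$ satisfies

$$\dot e=[\mathcal A(v_d)-\mathcal DC]e+O(1/\omega)(1+|x_d|).$$

Hence $\limsup|x_d-x^\circ|\le(c/\omega)(1+\limsup|x_d|)$. Since $x^\circ$ is bounded independently of $\omega$, the claim follows for large $\omega$. ∎

## VII. Example: full-bridge boost converter

Consider the circuit studied in [1],

$$L_0\dot x_1=v_{\rm in}-ux_2,\qquad C_0\dot x_2=ux_1-i_{\rm load},\qquad y=x_2 .$$

Here $x_1$ is the unmeasured inductor current, $x_2$ is the capacitor voltage, and $L_0$ and $C_0$ are known.

### A. Resistive load and unknown source

Let $i_{\rm load}=Gx_2$ and $v_{\rm in}=\theta_E^\top s$, where the components of $s$ are linearly independent functions for every $s(0)\in\mathcal S$. Let $\theta=(G,\theta_E)$ range over a box on which $G>0$ and $\theta_E\ne0$. Assumption 2 holds with $P=\mathrm{diag}(L_0,C_0)$. Assumption 3 holds because $J$ has no real eigenvector.

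To check Assumption 4, suppose that two plants have the same voltage for every input. The difference $w$ of their currents satisfies

$$L_0\dot w=(\theta_E'-\theta_E)^\top s,\qquad uw=(G'-G)x_2 .$$

Since $u$ may jump at any time while $x_2$ is continuous, $w\equiv0$. Hence $\theta_E'=\theta_E$. For $u\equiv1$ the voltage cannot vanish identically, so $G'=G$. Proposition 5 and Corollary 6 therefore apply, for any number of unknown source harmonics.

### B. Dynamic load of unknown order

Now let $v_{\rm in}$ be a known nonzero constant, and let

$$\dot\xi=F\xi+gx_2,\qquad i_{\rm load}=Gx_2+h\xi .$$

The matrix $F$ has any size and real eigenvalues, as in a resistor–capacitor network. After the constant source is appended to the state, the numbers $\mu_j$ are zero, the eigenvalues of $F$, and $-G/(2C_0)\pm\mathrm i\bar u/\sqrt{L_0C_0}$. Hence $\rho=2|\bar u|/\sqrt{L_0C_0}$ for every such load.

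Suppose that two such loads give the same voltage on some interval under

$$u=\bar u+a\cos(\omega t+\varphi),\qquad a\ne0,\qquad\omega>4|\bar u|/\sqrt{L_0C_0}.$$

By Corollary 4, they give the same voltage for every input. The jump argument above shows that the inductor currents agree, and hence so do the load currents.

There are two bounded inputs that give different voltages: take $u\equiv0$, and an input that switches from 0 to 1 at a time when $x_1\ne0$. Subtracting these two experiments removes the initial state of each load. The Laplace transform then shows that the two admittances $G+h(zI-F)^{-1}g$ coincide.

Thus a noise-free record of the voltage under one sinusoid determines the whole load admittance, even in periodic steady state and without a bound on its order. The steady state of the small-signal model depends on the admittance only through its values at $0$ and $\pm\mathrm i\omega$.
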